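# Monotonic Determinacy and the Cost of Answering Queries from Views and Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A query that is monotonically determined by views can be answered from the view image alone. We ask how much computation this takes when the data obeys existential rules. For Boolean Datalog queries and conjunctive views, polynomial time is known to suffice without rules. We show that it still suffices under frontier-one rules, although certain answers of Datalog queries are then undecidable. Under frontier-guarded rules exponential time suffices, and this is optimal: already for inclusion dependencies exporting two variables, every rewriting can be EXPTIME-hard. Under arbitrary rules there may be no computable rewriting. We also show that Datalog rewritings can fail to exist for atomic views and linear frontier-one rules, even over finite instances. These results settle two rewritability questions left open by Benedikt, Kikot, Marti, and Ostropolski-Nalewaja.

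## 1 Introduction

Views $\mathbf V$ give a user the *view image* $\mathbf V(I)$ in place of a database $I$. Suppose that the databases of interest satisfy a set $\Sigma$ of existential rules. A Boolean query $Q$ is *monotonically determined* if, for any two such databases, $\mathbf V(I)\subseteq\mathbf V(I')$ and $I\models Q$ imply $I'\models Q$. There is then a *rewriting*: a query on view images that returns the answer to $Q$.

A Datalog query can be evaluated on the database in polynomial time. Our question is whether the user of the views can do as well: *which rules can make a monotonically determined answer expensive to extract?*

Without rules, monotonic determinacy over conjunctive query (CQ) views yields a Datalog rewriting, through the inverse rules algorithm (Duschka, Genesereth, and Levy 2000). Datalog also suffices for regular path queries and views (Francis, Segoufin, and Sirangelo 2015). Views defined by unions of CQs (UCQs) admit a rewriting in NP and one in coNP, while Datalog views can force far higher complexity (Benedikt et al. 2020).

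Benedikt et al. (2024) added rules to this picture. Under frontier-guarded rules, they obtain:

- Datalog rewritings for *frontier-guarded* Datalog queries over CQ views (their Theorem 11);
- rewritings in the positive fixpoint logic PosLFP for Datalog queries over *frontier-guarded* Datalog views (their Theorem 12).

Both kinds run in polynomial time. The authors leave open the case of general Datalog queries over CQ views (their Figure 5), and whether Datalog suffices in the second item. The usual route, computing certain answers, is not available in these cases.

**Example 1.** Consider the rules
$$Src(p)\to\exists y\,Zero(y),\quad Zero(x)\to\exists y\,Succ(x,y),\quad Succ(x,y)\to\exists z\,Succ(y,z).$$
Their chase contains the natural numbers, on which Datalog can run a counter machine. Certain answers are therefore undecidable, even for a fixed query.

If no view mentions $Zero$ or $Succ$, a monotonically determined query cannot distinguish this infinite chain from a loop, so we may evaluate it on the loop. If the views do mention them, collapsing the chain may create view facts that are not there. The cost of rewriting thus depends on how far the chase can be collapsed without the views noticing.

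**Contributions.** For Boolean Datalog queries monotonically determined by CQ views, we show the following.

- Under frontier-one rules there is always a polynomial-time rewriting (Theorem 2).
- Under frontier-guarded rules there is always an exponential-time rewriting, even for UCQ views (Theorem 1).
- With inclusion dependencies exporting two variables, every rewriting can be EXPTIME-hard (Theorem 3). So in the first open case above, no query language with polynomial data complexity suffices.
- With atomic views and linear frontier-one rules, there may be no Datalog rewriting (Theorem 4). This answers the second question.
- With frontier-one and full rules together, there may be no computable rewriting (Theorem 5).

The upper bounds need determinacy only over finite instances. The negative examples are determined over all instances, and they defeat even rewritings that need only be correct on finite ones.

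The closest earlier lower bound is that of Benedikt et al. (2021). They show that inferring a UCQ from the exact contents of visible relations, under inclusion dependencies, is EXPTIME-complete in data complexity. That hardness disappears under monotonic determinacy, since a monotonically determined UCQ has a UCQ rewriting.

**Organization.** Section 2 fixes notation. Section 3 develops tools, and Section 4 derives the upper bounds from them. Section 5 gives the negative results, and Section 6 summarizes. The routine lemmas and the last two theorems are proved in the appendix.

## 2 Preliminaries

**Queries and rules.** An instance is a set of facts, and $\mathrm{adom}(I)$ is the set of elements occurring in $I$. Base relations have positive arity. Rules, views, and queries contain neither constants nor equality. The free variables of a view are distinct, and there may be none. An *atomic* view copies a base relation. A *match* of a CQ is a homomorphism from its atoms into an instance. The query $Q$ is always a Boolean Datalog query, and so is preserved by homomorphisms.

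An *existential rule* has the form $\lambda(\vec x,\vec y)\to\exists\vec z\,\eta(\vec x,\vec z)$, with $\lambda$ and $\eta$ conjunctions of atoms. The shared variables $\vec x$ are *exported*, and form its *frontier*. A rule is:

- *frontier-guarded* if some body atom contains the frontier;
- *frontier-one* if it exports at most one variable;
- *linear* if its body is a single atom;
- *full* if $\vec z$ is empty;
- an *inclusion dependency* if each side is a single atom without repeated variables.

A *model* is an instance satisfying the finite set of rules $\Sigma$.

**Finite and unrestricted variants.** Monotonic determinacy *over finite instances* restricts the definition to finite models. A *rewriting over finite instances* is a query $R$ with $R(\mathbf V(I))=Q(I)$ for every finite model $I$. Its complexity is measured in the size of a finite view instance, with $Q,\mathbf V,\Sigma$ fixed.

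We state the upper bounds for these finite notions. If determinacy holds over all instances, the same proofs show that the algorithms are also correct for infinite models with a finite view image.

**Colourings.** Fix $k\ge2$ bounding all arities, and the number of variables in each rule of $\Sigma$, each rule of $Q$, and each CQ of a view definition.

Given a finite view instance $J$, the *colours* are the elements of $\mathrm{adom}(J)\cup\{\bot\}$. A base instance $A$ with coloured elements is *legal* if the colouring is a homomorphism from $\mathbf V(A)$ to $J$. If $J=\mathbf V(I)$, then $I$ has a legal *natural colouring*: each element of $J$ is its own colour, and all other elements get $\bot$.

## 3 Tools for the upper bounds

**From containment to homomorphisms.** The following extends Lemma 4 of Benedikt et al. (2020) to rules.

**Lemma 1.** *Let $\mathbf V$ be UCQ views, and let $Q$ be monotonically determined over finite instances with respect to $\Sigma$. Let $J=\mathbf V(I)$ for a finite model $I$. If some finite legal model satisfies $Q$, then $I\models Q$.*

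**Types.** A *coloured CQ* prescribes a colour for each quantified variable. Consider a tuple of at most $k$ elements of a coloured instance. Its *type* records its equalities, its colours, and the coloured CQs with at most $k$ quantified variables that it satisfies, including the Boolean ones.

A type determines the types of subtuples. For UCQ views it also determines whether the instance is legal, so we may speak of legal types.

**Lemma 2** (Gluing). *Suppose coloured instances $A,A'$ share exactly the elements of a tuple that has the same type in both. Then every tuple of length at most $k$ from either instance keeps its type in $A\cup A'$.*

**The frontier-one chase.** For the rest of this section, $\Sigma$ is frontier-one and $B$ is a finite instance. Let $\Gamma$ be the set of existential variables of $\Sigma$, taken distinct across rules. The *roots* are the elements of $B$ and one extra symbol $\circ$. The *nodes* are the words $bw$, with $b$ a root and $w\in\Gamma^*$. The *depth* of $bw$ is $|w|$.

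The chase $C$ is the least instance containing $B$ and closed under the following step. A rule *fires at* $u$ if its body has a match sending the frontier variable to $u$. A rule with empty frontier fires at $u=\circ$ if its body has any match. The rule then *contributes* its head, with $u$ for the frontier variable and $u\gamma$ for each existential variable $\gamma$.

A fact contributed at $u$ mentions only $u$ and its children. Every homomorphism from $B$ to a model extends to $C$. We use two kinds of subinstance:

- $C_b$ consists of the facts contributed in the tree $b\Gamma^*$;
- $C[p]$ consists of the facts contributed in $p\Gamma^{\le k}$ whose elements all lie in $p\Gamma^{\le k}$.

The *state* of $u$ is the function sending $w\in\Gamma^*$ to the set of rules firing at $uw$. It determines the state of each child. The next lemma is the standard regularity of this chase.

**Lemma 3.** *All states belong to a finite set depending only on $\Sigma$. The states of the roots can be computed from $B$ in polynomial time.*

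**Folding coloured trees.** We adapt the quotient by "perspectives" from Theorem 4 of Benedikt et al. (2024), a relative of coloured blocking (Gogacz, Ibáñez-García, and Murlak 2018). Our version takes its colours from the input, and superimposes many colourings.

Let $c$ colour the tree $b\Gamma^*$. The *$m$-window* at $p$ sends each $w\in\Gamma^{\le m}$ to the state and colour of $pw$. The $k$-window determines the coloured instance $C[p]$, up to replacing the prefix $p$. The *top* of $c$ is its $3k$-window at $b$.

If $u$ has depth less than $2k$, put $\mathrm{name}_c(u)=u$. Otherwise $\mathrm{name}_c(u)$ is the triple consisting of

- the depth of $u$ modulo $2k$;
- the last $k$ letters of $u$;
- the $2k$-window at the $k$-th ancestor of $u$.

The number of possible names is polynomial in $|B|+|J|$.

For each root $b$, take a nonempty set $\mathcal K_b$ of colourings of its tree, all with the same top. The associated *folding* is
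$$M=B\ \cup\ \bigcup_b\ \bigcup_{c\in\mathcal K_b}\mathrm{name}_c(C_b).$$
We call $(c,u)$ a *representative* of $\mathrm{name}_c(u)$, and give that name the colour $c(u)$. The colour does not depend on the representative.

**Lemma 4** (Folding). *Let $m$ be a match in $M$ of a connected CQ with at most $k$ variables. Let $(c,u)$ represent $m(x)$ for some variable $x$. Then the CQ has a match $m'$ in $C$ with $m'(x)=u$, such that either*

*(a) $m'=m$; or*

*(b) $m'$ is a match in $C[p]$ for some $p$ in the tree of $u$, and $c(m'(y))$ is the colour of $m(y)$ for every variable $y$.*

*Moreover, $M$ is a model.*

*Proof.* Suppose first that some variable is sent to a node of depth at most $k$. Depths within a fact of $C$ differ by at most one. By connectedness, all variables are then sent to nodes of depth less than $2k$. Such nodes are their own names, so (a) holds.

Otherwise all representatives have depth greater than $k$, and no fact of $B$ is used. The depths of the values of $m$, taken modulo $2k$, form an arc of at most $k$ consecutive residues. Hence there are $r$ and levels $\ell(y)\in\{1,\dots,k\}$ such that $m(y)$ has depth $r+\ell(y)$ modulo $2k$.

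For a variable $y$, take a representative of $m(y)$. Let $w_y$ be its last $\ell(y)$ letters, and let $W_y$ be the $k$-window at its $\ell(y)$-th ancestor. Neither depends on the representative. If $m(y)$ is a triple, both can be read from the triple. If $m(y)$ is a node, the window lies within the common top.

Each atom $\alpha$ of the CQ is sent to $\mathrm{name}_{c'}(\beta)$, for some colouring $c'$ and some fact $\beta$ contributed at a node $v$. The elements of $\beta$ supply representatives $(c',u_y)$ for the variables $y$ of $\alpha$.

For two such variables, the difference between the depths of $u_y$ and $u_z$ lies in $\{-1,0,1\}$. It is congruent to $\ell(y)-\ell(z)$ modulo $2k$, and therefore equal to it. Since levels are positive, the $\ell(y)$-th ancestors of the nodes $u_y$ all lie on the path from the root to $v$, and they have equal depth. So they are one node $p_\alpha$. Thus $u_y=p_\alpha w_y$, the fact $\beta$ lies in $C[p_\alpha]$, and $W_y=W_z$.

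By connectedness, every $W_y$ equals the $k$-window of $c$ at the $\ell(x)$-th ancestor $p$ of $u$. Put $m'(y)=pw_y$. Replacing the prefix $p_\alpha$ by $p$ turns each $\beta$ into a fact of $C[p]$ and preserves colours. This proves (b).

Finally, take a match in $M$ of a rule body, with frontier value $\mathrm{name}_c(u)$. Lifting each connected component shows that the rule fires at $u$. The image under $\mathrm{name}_c$ of the contributed head lies in $M$. For an empty frontier, use $u=\circ$. ∎

## 4 Applying the tools to obtain rewritings

**Exponential time via types.** The first bound uses type elimination, as is usual for guarded logics. We also need the finite model property of the guarded negation fragment GNFO: every satisfiable GNFO sentence has a finite model (Bárány, ten Cate, and Segoufin 2015). GNFO expresses frontier-guarded rules and Boolean combinations of Boolean CQs.

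**Theorem 1.** *Let $\Sigma$ be frontier-guarded, $\mathbf V$ UCQ views, and $Q$ a Boolean Datalog query monotonically determined over finite instances. Then $Q$ has a monotone rewriting over finite instances that is in EXPTIME.*

*Proof.* Let $R(J)$ hold if some legal model, finite or infinite, satisfies $Q$. This query is monotone. If $I\models Q$, the natural colouring witnesses $R(\mathbf V(I))$.

Conversely, suppose $R(\mathbf V(I))$ holds. Its witness satisfies a CQ $q$ that implies $Q$. Introduce a unary predicate for each colour. A GNFO sentence can assert $q$, the rules, that every element has a colour, and that no view has an illegally coloured match. This sentence has a finite model. Keeping one colour per element and applying Lemma 1 gives $I\models Q$.

It remains to decide $R(J)$. A type consists of polynomially many formulas. Keeping one match of each formula realizes it in an instance of polynomial size. We can therefore list all legal types in exponential time.

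A *demand* of a type $t$ is a rule of $\Sigma$ and an assignment of its frontier to positions of the tuple, such that $t$ contains a coloured version of the body. A type $t'$ *meets* the demand if:

- it describes a tuple indexed by the head variables;
- it contains the head atoms;
- it induces the same type on the frontier as $t$ does.

By repeated deletion, compute the greatest set $\mathcal G$ of legal types all of whose demands are met in $\mathcal G$.

Next compute the least set $\mathcal D$ of pairs (intensional predicate, type) closed under the following step. Take a rule of $Q$ with head $P(\vec x)$, and a type $t\in\mathcal G$ on its variables that contains its extensional atoms. If $(P',t|_{\vec y})\in\mathcal D$ for every intensional body atom $P'(\vec y)$, add $(P,t|_{\vec x})$.

Both computations take exponential time. We claim that $R(J)$ holds exactly when $\mathcal D$ contains a pair for the goal predicate. Given a witness to $R(J)$, all types realized in it lie in $\mathcal G$. Induction on the derivation of the goal then gives the required pair.

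Conversely, take a derivation tree for such a pair. For each rule application, take a fresh instance realizing its type, and call the distinguished tuple a *bag*. Glue each child to its parent along the corresponding intensional atom. Then, for every demand of every bag, glue on a fresh realization of a type in $\mathcal G$ that meets it, along the frontier. This creates new bags, and we continue fairly.

By Lemma 2, each bag keeps its type at every stage, and hence in the limit $A$. In particular, $A$ is legal.

Let $M$ consist of those facts of $A$ that lie within a bag. It is legal and satisfies $Q$. In any match of a rule body in $M$, the guard places the frontier within a bag. The match thus gives a demand of that bag, and the head was supplied in another bag. Hence $M$ is a model. ∎

**Polynomial time via folding.** Under frontier-one rules, a legal colouring of the chase would give a small model on which to evaluate $Q$. However, finding that colouring is a homomorphism problem between two instances of unbounded size. We avoid solving it by deriving facts that hold in all candidate foldings, splitting into cases on at most $k$ roots at a time. This is a form of local consistency (Kolaitis and Vardi 2000).

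**Theorem 2.** *Let $\Sigma$ be frontier-one, $\mathbf V$ CQ views, and $Q$ a Boolean Datalog query monotonically determined over finite instances. Then $Q$ has a rewriting over finite instances that is in PTIME.*

*Proof.* Given $J$, form $B$ by replacing each view fact with the body of its definition, using fresh elements for the quantified variables. Then $J\subseteq\mathbf V(B)$. Let $C$ be the chase of $B$.

*Admissible colourings.* Consider each view $V$ that is nonempty in $J$, and each connected component $\varphi$ of its definition. A coloured instance *passes* if, for all such $V$ and $\varphi$, every match of $\varphi$ colours its free variables with a tuple from the corresponding projection of $V^J$.

A colouring of $b\Gamma^*$ is *admissible* if $C[p]$ passes for every node $p$ of that tree. Let $S_b$ be the set of tops of admissible colourings. For $s\in S_b$, put
$$F_{b,s}=\bigcup\{\mathrm{name}_c(C_b): c\text{ is admissible with top }s\}.$$

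*Computing $S_b$ and $F_{b,s}$.* Consider all maps from $\Gamma^{\le3k}$ to pairs (state, colour) that respect the passage from a state to its children. There are polynomially many. Call $W'$ a *$\gamma$-successor* of $W$ if $W'(w)=W(\gamma w)$ whenever $|w|<3k$. Keep the maps whose instance $C[\cdot]$ at the top node passes. Then repeatedly delete any map that lacks a $\gamma$-successor for some $\gamma$.

Admissible colourings correspond exactly to labellings of $b\Gamma^*$ by surviving maps that start in the state of $b$ and give each $\gamma$-child a $\gamma$-successor. Every finite successor path of surviving maps with that starting state extends to such a labelling. In particular, $S_b$ consists of the survivors that start in the state of $b$, which Lemma 3 supplies.

Now consider the names in a fact contributed at $v$. If $v$ has depth less than $2k$, they are determined by $v$ and the top. Otherwise they are determined by the depth of $v$ modulo $2k$, its last $k$ letters, and the $3k$-window at its $k$-th ancestor. So $F_{b,s}$ can be read from $s$ and the pairs (surviving map, depth modulo $2k$) reachable from $(s,0)$ in at least $k$ steps. All this takes polynomial time.

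*The algorithm.* A *choice* $\sigma$ assigns a member of $S_b$ to some of the roots $b$. Put
$$M_\sigma=B\cup\bigcup_{b\in\mathrm{dom}\,\sigma}F_{b,\sigma(b)}.$$
If $\sigma$ is total, $M_\sigma$ is a folding.

We derive judgments $\sigma\vdash\alpha$, where $|\mathrm{dom}\,\sigma|\le k$ and $\alpha$ is an intensional fact over names.

1. Instantiate a rule of $Q$ with names. If its extensional atoms lie in $M_\sigma$, and $\sigma\vdash\beta$ for each intensional body atom $\beta$, derive $\sigma\vdash\alpha$ for its head $\alpha$.
2. From $\sigma\vdash\alpha$ and $\sigma\subseteq\sigma'$, derive $\sigma'\vdash\alpha$.
3. If $b\notin\mathrm{dom}\,\sigma$ and $\sigma\cup\{b\mapsto s\}\vdash\alpha$ for every $s\in S_b$, derive $\sigma\vdash\alpha$.

Accept if $\emptyset\vdash Goal$. There are polynomially many judgments and inferences, so this takes polynomial time. The result is invariant under isomorphisms of $J$.

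For correctness, let $J=\mathbf V(I)$ for a finite model $I$.

*Acceptance implies $I\models Q$.* There is a homomorphism from $B$ to $I$ fixing $\mathrm{adom}(J)$, and it extends to $C$. Pull back the natural colouring of $I$ to obtain $c^*$, giving unused nodes the colour $\bot$.

A nonempty relation $V^J$ is the product of the outputs on $I$ of the components of $V$. Hence $C$ passes under $c^*$, and $c^*$ is admissible on every tree. In particular, all $S_b$ are nonempty. Let $\sigma^*$ be the total choice given by the tops of $c^*$.

By Lemma 4, $M_{\sigma^*}$ is a finite model. It also passes. In case (a) of that lemma this follows because $C$ passes under $c^*$, and in case (b) it follows from admissibility.

A view that is empty in $J$ has no match in $M_{\sigma^*}$, since a match would lift componentwise to $C$ and then map to $I$. For the other views, passing and the product description show that every match is legally coloured. Thus $M_{\sigma^*}$ is legal.

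By induction on inferences, $\sigma\vdash\alpha$ implies that the program of $Q$ derives $\alpha$ on $M_\tau$ for every total $\tau\supseteq\sigma$. Acceptance therefore gives $M_{\sigma^*}\models Q$, and Lemma 1 gives $I\models Q$.

*$I\models Q$ implies acceptance.* For every $b$ and $s\in S_b$, fix an admissible colouring $c_{b,s}$ with top $s$. For $u\in b\Gamma^*$, define
$$\nu(u)=\bigl(b,\ (\mathrm{name}_{c_{b,s}}(u))_{s\in S_b}\bigr),$$
and call $b$ the *home* of $\nu(u)$. The instance $N=\nu(C)$ is finite, though possibly exponential. Identifying $\nu(b)$ with $b$, it contains $B$.

For a choice $\sigma$ defined at $b$, let $\pi_\sigma$ send an element with home $b$ to its coordinate $\sigma(b)$. For total $\tau$, the map $\pi_\tau$ is a homomorphism from $N$ to $M_\tau$.

Take a match in $N$ of a rule body, with frontier value $\nu(u)$. Applying any $\pi_\tau$ and then Lemma 4 shows that the rule fires at $u$, and $\nu$ sends the contributed head into $N$. Empty frontiers are handled at $\circ$. Thus $N$ is a finite model with $J\subseteq\mathbf V(N)$, and determinacy gives $N\models Q$.

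We now prove the following by induction on Datalog derivations in $N$:

> If $P(\vec a)$ is derived, then $\sigma\vdash P(\pi_\sigma\vec a)$ for every choice $\sigma$ on at most $k$ roots that is defined at the homes of $\vec a$.

Let $X$ be the set of homes of the elements used in the last rule application, so $|X|\le k$. For every $\sigma$ with domain $X$, the map $\pi_\sigma$ sends the extensional facts used into $M_\sigma$. The induction hypothesis and inference 1 give $\sigma\vdash P(\pi_\sigma\vec a)$.

This fact depends only on the values of $\sigma$ at the homes of $\vec a$. Inference 3 therefore removes the other roots of $X$, one at a time. Inference 2 completes the induction step. For the goal, we obtain $\emptyset\vdash Goal$. ∎

The folding lemma also extends the known bounds for UCQ views to frontier-one rules.

**Proposition 1.** *If UCQ views are allowed in Theorem 2, then over finite instances there is a rewriting in NP and a rewriting in coNP.*

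*Proof.* Let $J=\mathbf V(I)$. Build $B$ using, for each view fact, a disjunct that witnesses it in $I$. Define $c^*$ as above, and fold using only this colouring. By Lemma 4, the result is a legal model $M$ of polynomial size with $J\subseteq\mathbf V(M)$. By determinacy and Lemma 1, it agrees with $I$ on $Q$.

Hence $I\models Q$ exactly when some legal model within this size bound satisfies $Q$. Likewise, $I\not\models Q$ exactly when some model $M'$ within the bound has $J\subseteq\mathbf V(M')$ and falsifies $Q$. ∎

## 5 Hardness and non-rewritability

A second exported variable changes the answer.

**Theorem 3.** *There are inclusion dependencies $\Sigma$ exporting at most two variables, CQ views $\mathbf V$ of arity at most two, and a Boolean Datalog query $Q$ such that:*

- *$Q$ is monotonically determined over all instances;*
- *every rewriting over finite instances is EXPTIME-hard under polynomial-time reductions.*

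*In particular, there is no rewriting in Datalog, PosLFP, or least fixpoint logic.*

The hidden database will be the configuration graph of an alternating machine, of which the views show only small pieces. The difficulty is to obtain determinacy on all models, including those that misrepresent the machine. We arrange that any error affecting the answer leaves evidence in the view image, and let $Q$ accept on seeing it.

*Proof.* **The hard problem.** Take a finite alphabet $\Delta$, subsets $\Delta_{acc},\Delta_\exists\subseteq\Delta$, and a new symbol $\#$. Write $\Delta_\#=\Delta\cup\{\#\}$, and take functions
$$\delta_0,\delta_1:\Delta_\#\times\Delta\times\Delta_\#\to\Delta.$$
For $v\in\Delta^n$ with $n\ge1$, put $v_j=\#$ when $j\notin[1,n]$. Let $v^d\in\Delta^n$ have letters $\delta_d(v_{j-1},v_j,v_{j+1})$.

Let $\mathcal W$ be the least set that contains $v$ whenever one of the following holds:

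- $v_1\in\Delta_{acc}$;
- $v_1\in\Delta_\exists$ and one of $v^0,v^1$ is in $\mathcal W$;
- both $v^0$ and $v^1$ are in $\mathcal W$.

Alternating polynomial space equals EXPTIME (Chandra, Kozen, and Stockmeyer 1981). An alternating machine can be made to loop instead of rejecting, and to return its head to the first cell before accepting or choosing existentially. Taking words to be its padded configurations, we fix the data above so that $\mathcal W$ is EXPTIME-hard.

**Rules.** For $d\in\{0,1\}$:
$$\begin{array}{ll}
Start(z)\to Conf(z) & Conf(z)\to\exists x\,First(z,x)\\
Next_d(z,z')\to Conf(z') & First(z,x)\to\exists y\,G(z,x,y)\\
Conf(z)\to\exists z'\,Next_d(z,z')\qquad & G(z,x,y)\to\exists y'\,G(z,y,y')
\end{array}$$
Benedikt et al. (2024, Theorem 16) use the last rule to build the axes of a grid. Here it gives every configuration a tape.

**Views.** There is an atomic view for each unary relation $L_a$ with $a\in\Delta_\#$, together with
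$$\begin{aligned}
F(x)&:=First(z,x), & Init(x)&:=Start(z),\,G(z,x,y),\\
S(x,y)&:=G(z,x,y), & N_d(x,x')&:=G(z,x,y),\,Next_d(z,z'),\,G(z',x',y').
\end{aligned}$$
Variables absent from the left side are existentially quantified.

**Query.** The first part uses only view predicates, which abbreviate their definitions:
$$\begin{aligned}
Same(x,y)&:=F(x),F(y)\\
Same(x',y')&:=Same(x,y),S(x,x'),S(y,y')\\
Val_\#(y)&:=L_\#(x),Same(x,y)\\
Val_a(y)&:=L_a(x),Same(x,y),Init(y) &&(a\in\Delta)\\
Val_{\delta_d(a,b,c)}(y)&:=Val_a(x_1),Val_b(x_2),Val_c(x_3),S(x_1,x_2),S(x_2,x_3),\\
&\qquad Same(x_2,y),N_d(x_2,y) &&(b\in\Delta)\\
Clash&:=Val_a(x),Val_b(x) &&(a\ne b)
\end{aligned}$$

An instance *spells* $u\in\Delta^n$ if it has an $S$-path $x_0,\dots,x_{n+1}$ with $F(x_0)$ and $L_{u_j}(x_j)$ for all $j$. Let $Word$ be the reachability query saying that some nonempty word is spelled. The remaining rules are:
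$$\begin{aligned}
Lead_a(z)&:=First(z,x),G(z,x,y),Val_a(y)\\
Win(z)&:=Lead_a(z) &&(a\in\Delta_{acc})\\
Win(z)&:=Lead_a(z),Next_d(z,z'),Win(z') &&(a\in\Delta_\exists)\\
Win(z)&:=Next_0(z,z_0),Next_1(z,z_1),Win(z_0),Win(z_1)\\
Goal&:=Word,Start(z),Win(z)\\
Goal&:=Clash
\end{aligned}$$

**Claim 1.** *Suppose a model spells $u$ and does not satisfy $Clash$. Then each element of $Start$ satisfies $Win$ exactly when $u\in\mathcal W$.*

Say that $z$ *represents* $v$ if there is a $Next$-path from $Start$ to $z$ whose labels transform $u$ into $v$. A *row* of $z$ is a sequence $x_0,x_1,\dots$ with $First(z,x_0)$ and $G(z,x_j,x_{j+1})$ for all $j$. By the rules, an element that represents a word has a row and successors of both kinds. Also, every finite initial segment of this form extends to a row.

If $z$ represents $v$, then every row of $z$ satisfies $Val_{v_j}(x_j)$ for $0\le j\le|u|+1$. We check this by induction along the $Next$-path. The end markers come from the path spelling $u$, as do the other letters when the $Next$-path is empty. For the induction step, apply the transition rule to any row of the preceding element.

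Since $Clash$ fails, it follows that $Lead_a(z)$ holds exactly for $a=v_1$. Every $Next_d$-successor of $z$ represents $v^d$. Induction on the derivation of $Win(z)$ now gives $v\in\mathcal W$, and induction on membership in $\mathcal W$ gives the converse. This proves the claim.

**Monotonic determinacy.** Let $I,I'$ be models with $\mathbf V(I)\subseteq\mathbf V(I')$ and $I\models Q$. If $I'$ satisfies $Clash$, we are done. Otherwise neither does, because $Clash$ is a monotone query on the views.

Then $I$ spells some $u$ and has a winning element of $Start$, so $u\in\mathcal W$. The instance $I'$ also spells $u$. The view $Init$ is nonempty on $I$, and hence on $I'$, so $I'$ has an element of $Start$. Claim 1 gives $I'\models Q$.

**Small view images.** For $v\in\Delta^n$ and $0\le j\le n+2$, define the *cell*
$$[v,j]=(j,v_{j-1},v_j,v_{j+1}).$$
Its *position* is $j$ and its *middle letter* is $v_j$. There are only $O(n)$ cells, shared among exponentially many words.

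Given $u\in\Delta^n$, let $I_u$ contain, for all $v\in\Delta^n$ and all $d,j$, the facts
$$Conf(v),\quad Next_d(v,v^d),\quad First(v,[v,0]),\quad G\bigl(v,[v,j],[v,\min(j+1,n+2)]\bigr).$$
Add $Start(u)$, and $L_{u_j}([u,j])$ for $0\le j\le n+1$. This is a finite model that spells $u$.

In $I_u$, the relation $Same$ relates only cells of equal position. Moreover, $Val_a(y)$ implies that $a$ is the middle letter of $y$. This is immediate for the two initial rules.

For the transition rule, argue by induction. The cell $x_2$ has a position $j\in[1,n]$, and the two $S$-facts force $x_2=(j,a,b,c)$. The $N_d$-fact and the $Same$-fact give a word $v$ with $x_2=[v,j]$ and $y=[v^d,j]$. So the middle letter of $y$ is $\delta_d(a,b,c)$.

Thus $Clash$ fails in $I_u$. By Claim 1, $I_u\models Q$ exactly when $u\in\mathcal W$.

Finally, $\mathbf V(I_u)$ can be computed from $u$ in polynomial time. The facts of $Init$ and $L_a$ are read from $u$. Every other fact is determined by at most two positions and at most eight letters of an arbitrary word $v$, so these facts can be enumerated. Hence $u\mapsto\mathbf V(I_u)$ reduces $\mathcal W$ to every rewriting. The last assertion of the theorem follows from PTIME $\ne$ EXPTIME. ∎

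Apart from $Same$, all intensional predicates of this query have arity at most one. So a single unguarded binary predicate separates it from the queries shown Datalog-rewritable in Theorem 11 of Benedikt et al. (2024).

Next, the conclusion of Theorem 2 cannot be improved to Datalog.

**Theorem 4.** *There are linear frontier-one rules, atomic views, and a Boolean Datalog query that is monotonically determined over all instances but has no Datalog rewriting, even over finite instances.*

Atomic views are frontier-guarded, so this query has a PosLFP rewriting by Theorem 12 of Benedikt et al. (2024). Their own example without a Datalog rewriting (their Theorem 13) uses unguarded rules and depends on infinite instances.

Our query asks for a visible binary tree of enormous depth. In a small graph of high girth such trees exist at every depth, but a short Datalog derivation cannot certify this. Appendix B.1 gives the proof.

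Finally, the guardedness assumption in Theorem 1 cannot be dropped.

**Theorem 5.** *There are atomic views, a Boolean monadic Datalog query, and a set of rules, each either full or linear and frontier-one, such that the query is monotonically determined over all instances but no rewriting over finite instances is computable.*

Here the full rules run a counter machine and report errors through a visible relation. Appendix B.2 gives the proof.

## 6 Conclusions

The table summarizes the situation for Boolean Datalog queries monotonically determined by CQ views. Its first row is prior work (Duschka, Genesereth, and Levy 2000; Benedikt et al. 2024).

| Rules | A rewriting always exists in | Limitation |
|---|---|---|
| None, or full | Datalog | |
| Frontier-one | PTIME (Thm. 2) | Not always in Datalog (Thm. 4) |
| Inclusion dependencies, linear, or frontier-guarded | EXPTIME (Thm. 1) | All can be EXPTIME-hard (Thm. 3) |
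| Frontier-one together with full | | None need be computable (Thm. 5) |

The rewriting of Theorem 2 is monotone on view images of finite models, but we do not claim that it is monotone elsewhere. We leave open whether it can always be taken in PosLFP.

## A Proofs of the tools from Section 3

### A.1 Proof of Lemma 1: legal models

Let $A$ be a finite legal model satisfying $Q$, taken disjoint from $I$. Let $\pi$ be its colouring on $\mathrm{adom}(\mathbf V(A))$, and the identity on $\mathrm{adom}(I)$. Let $I'$ consist of all facts over the domain of $\pi$ whose image lies in $I$.

A CQ holds of $\vec a$ in $I'$ exactly when it holds of $\pi(\vec a)$ in $I$. Applying this to rule bodies, rule heads, and views shows that $I'$ is a finite model with $\mathbf V(A)\subseteq\mathbf V(I')$. Hence $I'\models Q$. Since $\pi:I'\to I$ is a homomorphism, $I\models Q$. ∎

### A.2 Proof of Lemma 2: gluing

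Take a match in $A\cup A'$ of a coloured CQ with at most $k$ quantified variables, whose free variables are sent into $A$. Consider the atoms sent to $A'\setminus A$. They form a coloured CQ about the shared tuple, whose quantified variables are those sent outside $\mathrm{adom}(A)$.

This CQ also holds in $A$, since the shared tuple has the same type there. Its quantified variables occur in none of the other atoms, so reassigning them gives a match wholly in $A$. The argument for $A'$ is symmetric. ∎

### A.3 Proof of Lemma 3: regularity

Let $u,u'$ be nodes, possibly of different chases, with both or neither equal to $\circ$. Suppose they satisfy the same CQs with at most $k$ variables, at most one of them free. We show by induction on chase steps that a rule firing at $uw$ also fires at $u'w$.

Split the match of its body into the facts contributed earlier within $u\Gamma^*$ and the remaining facts. The first part transfers to $u'\Gamma^*$ by induction. The second part contains no proper descendant of $u$, and meets the first part at most in $u$. It transfers as a CQ about $u$. Together these give the required match.

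By symmetry, $u$ and $u'$ have the same state. States are thus given by a fixed finite table, indexed by these sets of CQs and by whether the node is $\circ$.

For a root, the CQs that hold are given by certain answers over $B$. These are computable in polynomial time, since CQs have Datalog certain-answer rewritings under frontier-guarded rules (Bárány, Benedikt, and ten Cate 2018). ∎

## B Proofs of the negative results from Section 5

### B.1 Proof of Theorem 4: failure of Datalog rewritability

**Rules and views.** The schema has unary relations $Src,Tgt,Z,H$ and binary relations $E,R_0,R_1$. The views copy every relation except $H$. The rules are
$$Src(p)\to\exists y\;Src(p)\wedge Z(y)\wedge H(y),\qquad H(x)\to\exists y\;R_d(x,y)\wedge H(y)\quad(d=0,1).$$

An element is *at distance $i$* if it ends an $R_0$-path of length $i$ starting in $Z$. Paths may repeat elements, and an element may be at several distances.

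Every element is *$0$-branching*. An element is *$(m+1)$-branching* if it has an $m$-branching $R_d$-successor for both values of $d$. In a model, elements of $H$ are $m$-branching for all $m$.

A *collision of order $m$* is an $m$-branching element that is at distance $m$ and also at some greater distance. Put $f(0)=0$ and $f(n+1)=2^{f(n)}$. Consider the property

> $(*)$ For some $n$, there is an $E$-path of length $n$ from $Src$ to $Tgt$, and a collision of order $f(n)$.

This is a monotone property of the view image. Any query expressing it on all models is therefore monotonically determined.

**Query.** Abbreviate $Z(y)\wedge H(y)$ by $O(y)$, and $H(y)\wedge R_0(y,y')\wedge H(y')$ by $y\lhd y'$. Let $R_0^+$ be the transitive closure of $R_0$, and let $Adom$ hold of all elements. The query is:
$$\begin{aligned}
Dbl(y,z)&:=O(y),O(z)\\
Dbl(y',z'')&:=Dbl(y,z),\ y\lhd y',\ z\lhd z',\ z'\lhd z''\\
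Exp(y,z')&:=O(y),O(z),\ z\lhd z'\\
Exp(y',z')&:=Exp(y,z),\ y\lhd y',\ Dbl(z,z')\\
At(y,x)&:=O(y),Z(x)\\
At(y',x')&:=At(y,x),\ y\lhd y',\ R_0(x,x')\\
Br(y,x)&:=O(y),Adom(x)\\
Br(y',x)&:=Br(y,x_0),Br(y,x_1),\ y\lhd y',\ R_0(x,x_0),R_1(x,x_1)\\
Tow(p,y)&:=Src(p),O(y)\\
Tow(p',y')&:=Tow(p,y),E(p,p'),Exp(y,y')\\
Goal&:=Tow(p,y),Tgt(p),Br(y,x),At(y,x),At(y,x'),R_0^+(x',x)
\end{aligned}$$

**Claim 2.** *On models, this query is equivalent to $(*)$.*

If $(*)$ holds, the rules provide an infinite $\lhd$-path starting in $O$. Using its $i$-th element for the number $i$ gives a derivation of $Goal$.

Conversely, take a derivation of $Goal$. Its $Tow$-facts follow an $E$-path from $Src$ to $Tgt$, say of length $n$. Put $m=f(n)$. Say that $y$ *denotes* $i$ if it ends a $\lhd$-path of length $i$ starting in $O$.

Suppose some element denotes both $i\le m$ and $j>i$. Taking $m-i$ further $\lhd$-steps reaches a collision of order $m$, so $(*)$ holds.

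Otherwise, an element denoting some $i\le m$ denotes no other number. The first argument of any derived $Dbl$, $Exp$, $At$, or $Br$ fact denotes some number. If it denotes $i\le m$, then either the fact comes from the initial rule and $i=0$, or the first argument of its recursive premises denotes $i-1$. Induction gives the following for $y$ denoting $i\le m$:

- $Dbl(y,z)$ implies that $z$ denotes $2i$;
- $Exp(y,z)$ implies that $z$ denotes $2^i$, provided $2^i\le m$;
- $At(y,x)$ implies that $x$ is at distance $i$;
- $Br(y,x)$ implies that $x$ is $i$-branching.

The second arguments of the $Tow$-facts therefore denote $f(0),\dots,f(n)$. The goal rule then exhibits a collision of order $m$, which proves the claim.

**No Datalog rewriting.** The comparison below, between derivation size and a fast-growing function, is in the spirit of Dawar and Kreutzer (2008).

Suppose $\Pi$ is a Datalog rewriting over finite instances, with at most $k$ variables per rule. Let $K$ be a finite nonempty set on which $R_0,R_1$ are permutations, such that the underlying undirected multigraph has no cycle of length at most $5k$. A Cayley graph with this property exists because free groups are residually finite. Put all elements of $K$ in $Z$.

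Let $X_n$ be a simple $E$-path of length $n$ with its ends marked $Src$ and $Tgt$. With $H=K$, the disjoint union $X_n\uplus K$ is a finite model satisfying $(*)$. So $\Pi$ accepts its view image.

As $K$ is fixed, there is a derivation tree of depth $n^{O(1)}$. Let $A$ be the canonical database of the corresponding CQ approximation of $\Pi$. It satisfies $\Pi$, has size $2^{n^{O(1)}}$, and has a tree decomposition with bags of size at most $k$. It also has a homomorphism $h$ to $X_n\uplus K$. Let $A'$ be the part of $A$ sent to $K$.

**Claim 3.** *There is no nonempty $U\subseteq\mathrm{adom}(A')$ in which every element has both an $R_0$-successor and an $R_1$-successor in $U$.*

Suppose there is, and make the tree decomposition binary. For a tree node $t$, let $U_t$ consist of the elements of $U$ occurring at or below $t$, and put $Y=h(U_t)$. We show $|Y|<2k$ by induction from the leaves.

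The induction hypothesis gives $|Y|<5k$, so $Y$ induces a forest in $K$. An element of $U_t$ outside the bag of $t$ has its successors from $U$ in $U_t$. Thus at least $|Y|-k$ elements of $Y$ have both outgoing edges within $Y$. For nonempty $Y$ this gives $2(|Y|-k)\le|Y|-1$, as required.

At the root, $Y=h(U)$ is therefore nonempty and induces a forest. But it spans $2|Y|$ edges, a contradiction. This proves the claim.

The sets of $m$-branching elements of $A'$ decrease with $m$ and stabilize within $|\mathrm{adom}(A')|$ steps. By Claim 3, they stabilize at the empty set. Choose $n$ so large that $m=f(n)\ge|\mathrm{adom}(A')|$.

Let $L$ have elements $y_0,\dots,y_{m+1}$, all in $H$, with facts $Z(y_0)$ and $R_d(y_i,y_{\min(i+1,m+1)})$. Then $I'=X_n\uplus A'\uplus L$, with $H$ holding only on $L$, is a finite model.

No element of $A'$ is $m$-branching. The only element of $L$ at distance $m$ is $y_m$, and it is at no other distance. So $(*)$ fails in $I'$. But $A$ maps homomorphically to $\mathbf V(I')$, so $\Pi$ accepts, a contradiction. ∎

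### B.2 Proof of Theorem 5: failure of computable rewritability

Fix a deterministic counter machine whose accepted and rejected inputs form a recursively inseparable pair. Its halting states idle forever, leaving the counters unchanged. The views copy $Src$, $E$, $Tgt$, and a unary relation $Fault$.

Take the three rules of Example 1. For each machine state $q$, use a relation $C_q(t,\vec x)$, where $t$ is a time and $\vec x$ lists the counters. Add the full rules
$$\begin{aligned}
Src(p)\wedge Zero(y)&\to Len(p,y),\\
Len(p,y)\wedge E(p,p')\wedge Succ(y,y')&\to Len(p',y'),\\
Len(p,y)\wedge Tgt(p)\wedge Zero(t)&\to C_{q_0}(t,y,t,\dots,t),\\
C_q(t,\vec x)\wedge C_{q'}(t,\vec y)&\to Fault(t)\qquad(q\ne q').
\end{aligned}$$
Also add a full rule for each transition, including idling. It advances time along $Succ$, increments by taking a successor, decrements by taking a predecessor, and tests for zero with $Zero$.

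The monadic query $Q$ holds if $Fault$ is nonempty. It also holds if there is an $E$-path from $Src$ to $Tgt$, and some $t$ reachable from $Zero$ along $Succ$ carries a fact $C_{acc}(t,\vec x)$.

Consider a model with empty $Fault$ and an $E$-path of length $n$ from $Src$ to $Tgt$. It has an infinite $Succ$-path from $Zero$, and every finite such path extends to an infinite one. Along each infinite path, the rules reproduce the run on input $n$. Hence an element reachable in $i$ steps carries the true state at time $i$, and no other state. So the model satisfies $Q$ exactly when the machine accepts $n$.

Now let $I,I'$ be models with $\mathbf V(I)\subseteq\mathbf V(I')$ and $I\models Q$. If $Fault$ is nonempty in $I'$, then $I'\models Q$. Otherwise it is empty in both. Then $I$ has a path whose length is accepted, and so does $I'$, giving $I'\models Q$. This proves monotonic determinacy.

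If the machine halts on $n$, choose $N$ greater than $n$, the running time, and all counter values. Take the path $X_n$ from B.1, a $Succ$-chain $0,\dots,N$ with $Zero(0)$ and a loop at $N$, and the intended $Len$ and $C_q$ facts. This is a finite model with view image $X_n$.

Every rewriting must therefore accept $X_n$ when $n$ is accepted, and reject it when $n$ is rejected. A computable rewriting would separate the two sets, which is impossible. ∎
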